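# SSMs are DeltaNets: An Exact, Causal and Stable Duality for All State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The state space duality of Dao and Gu gives an attention form to state space models (SSMs) whose transitions are multiples of the identity. Later extensions require diagonal or invertible transitions. We remove every assumption on the transitions: the matrix of any SSM with $N$ states is a quotient of two causal linear attention matrices with $N+1$ features. This quotient is the delta rule without gates, and with the usual DeltaNet step size $N$ features suffice. The keys and queries are computed causally, the keys are unit vectors, and in the gate-free form every query has the smallest possible norm. Masked attention admits no such duality: a causal conversion to $d$ masked layers needs width about $T^{1/d}$ at sequence length $T$, already for $d+1$ states.

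## 1 Introduction

A sequence model is especially useful when it has both a recurrent form for generation and an attention form for training. Linear attention (Katharopoulos et al. 2020) has both. The **state space duality** (SSD) of Dao and Gu (2024) extends this to SSMs with transitions $A_t=a_tI$, which coincide with attention under a 1-semiseparable mask.

These models are a small part of the class of all SSMs. Hu et al. (2025) extend the duality to diagonal transitions using one head per state, and exhibit SSMs with no single-head dual of the same size. Invertible transitions can be absorbed into the keys and queries (Hu et al. 2025; Rochau 2026). That construction fails for singular transitions, and its weights can grow exponentially with the sequence length.

**A Complete Duality.** Let $L$ be the causal mask. Our main result (Theorem 3.2) is that the matrix $M$ of *every* SSM with $N$ states can be written as
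$$
M=(L\circ QK^\top)\,(L\circ KK^\top)^{-1},\qquad Q,K\in\mathbb R^{T\times(N+1)}. \tag{1}
$$
The right side is the known attention form of the **delta rule** (Schlag et al. 2021; Yang et al. 2024b) with all step sizes equal to one.

- The duality is **exact and complete**. Transitions may be dense, singular, unstable and time-varying. With step sizes in $[0,1]$, the delta rule with $N$ features produces precisely the matrices of $N$-state SSMs.
- It is **causal**. The key and query at time $t$ use the SSM's parameters only up to time $t$.
- It is **stable**. In (1) the keys have norm one, the inverse has operator norm at most two, and the $t$-th query has the same norm as the $t$-th row of $M$. No delta rule of any size can use a shorter query.

| Duality | Transitions | Heads × features | Weights |
|---|---|---|---|
| Dao and Gu | scalar | $1\times N$ | unchanged |
| Hu et al. | diagonal | $N\times 1$ | unchanged |
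| Change of basis | invertible | $1\times N$ | can be exponential in $T$ |
| **Theorem 3.2(a)** | **arbitrary** | $1\times(N+1)$ | unit keys, optimal queries |
| **Theorem 3.2(b)** | **arbitrary** | $1\times N$ | unit keys, queries bounded by absolute row sums |

**Efficient Algorithms.** Once converted, any SSM can be run by the existing chunked DeltaNet algorithm, within the bounds that Dao and Gu prove for scalar transitions. Logarithmically many bits per weight suffice, however ill-conditioned the original SSM is (Section 4).

**Limits of Masked Attention.** The inverse in (1) cannot be replaced by more masks. A causal conversion to $d$ layers of masked attention needs width $\Theta(T^{1/d})$ for SSMs with $d+1$ states. With polynomially bounded weights, nearly the same width is needed to beat the zero output by a constant margin (Section 5).

Section 6 discusses earlier work and the scope of these results.

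## 2 Background and Overview

### 2.1 State Space Models and Structured Matrices

An SSM with $N$ states maps $x\in\mathbb R^T$ to $y\in\mathbb R^T$ by
$$
h_t=A_th_{t-1}+B_tx_t,\qquad y_t=C_t^\top h_t,\qquad h_0=0, \tag{2}
$$
where $A_t\in\mathbb R^{N\times N}$ and $B_t,C_t\in\mathbb R^N$. Thus $y=Mx$, where $M$ is lower triangular with $M_{ts}=C_t^\top A_{t:s}B_s$. Here $A_{t:s}=A_t\cdots A_{s+1}$ and $A_{t:t}=I$. A head of dimension $P$ applies the same $M$ to $P$ channels.

**Definition 2.1.** A lower triangular matrix is **$N$-semiseparable** if, for every $t$, its block with rows $\ge t$ and columns $\le t$ has rank at most $N$. It is **$N$-quasiseparable** if this holds for the blocks with rows $>t$ and columns $\le t$.

The matrices of $N$-state SSMs are exactly the $N$-semiseparable matrices (Dao and Gu 2024, Lemma 3.3, Proposition 3.4 and Theorem 3.5). We also need the following standard companion, proved in Appendix A.1.

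**Lemma 2.2.** *A matrix is $N$-quasiseparable if and only if it is the matrix of an SSM, of any state size, with $\operatorname{rank}A_t\le N$ for all $t$.*

### 2.2 Masked Attention

If $A_t=a_tI$, then $M_{ts}=a_{t:s}\,C_t^\top B_s$. This is attention with queries $C$, keys $B$ and the 1-semiseparable mask $(a_{t:s})_{t\ge s}$, which is the duality of Dao and Gu (2024, Section 5). A sum of such heads with $m$ features in total is a diagonal SSM with $m$ states.

### 2.3 The Delta Rule

A **DeltaNet** with $r$ features has unit keys $k_t\in\mathbb R^r$, queries $q_t\in\mathbb R^r$ and step sizes $\beta_t\in[0,1]$. We call it **gate-free** if every $\beta_t=1$.

**Recurrent Form.** Starting from $z_0=0$, it computes
$$
z_t=z_{t-1}+\beta_tk_t\,(x_t-k_t^\top z_{t-1}),\qquad y_t=q_t^\top z_t. \tag{3}
$$
This is an $r$-state SSM with transitions $I-\beta_tk_tk_t^\top$.

**Attention Form.** Put $u_t=\beta_t(x_t-k_t^\top z_{t-1})$, so that $z_t=\sum_{s\le t}k_su_s$. Then
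$$
u_t+\beta_t\sum_{s<t}(k_t^\top k_s)u_s=\beta_tx_t,\qquad y_t=\sum_{s\le t}(q_t^\top k_s)u_s.
$$
The matrix of (3) is therefore (Yang et al. 2024b)
$$
M=(L\circ QK^\top)\Big(I+\operatorname{diag}(\beta)\big((L-I)\circ KK^\top\big)\Big)^{-1}\operatorname{diag}(\beta). \tag{4}
$$
In the gate-free case this is (1).

**Lemma 2.3.** *Every DeltaNet satisfies $\|z_t\|\le\|x\|$ and $\|M_t\|\le\|q_t\|$. For any unit keys, $\|(L\circ KK^\top)^{-1}\|\le2$.*

*Proof.* Step (3) fixes the part of the state orthogonal to $k_t$. It replaces the coordinate along $k_t$ by a convex combination of that coordinate and $x_t$. Hence $\|z_t\|^2\le\|z_{t-1}\|^2+x_t^2$, and so $|M_tx|\le\|q_t\|\|x\|$.

For $G=L\circ KK^\top$ we have $G+G^\top=I+KK^\top$. Thus $\|u\|^2\le2u^\top Gu\le2\|u\|\|Gu\|$ for every $u$. ∎

### 2.4 Overview

To convert an SSM, we feed it the keys in place of its input and use its outputs as the queries, so that $Q=MK$. This gives the right DeltaNet whenever each key satisfies $N$ linear equations. There is always one more unknown than there are equations, so a key always exists.

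### 2.5 Notation

The matrix $L$ has ones on and below the diagonal, and $\circ$ is the entrywise product. The rows of $Q$, $K$ and $M$ are $q_t^\top$, $k_t^\top$ and $M_t$. Unmarked norms are Euclidean norms of vectors and operator norms of matrices. Operation counts are in exact real arithmetic with square roots.

## 3 State Space Models are DeltaNets

This section proves the duality.

- Section 3.1 gives a condition under which a DeltaNet simulates an SSM.
- Section 3.2 shows two ways to satisfy it.
- Section 3.3 states the main theorem.
- Section 3.4 gives cases in which the conversion needs little or no history.

### 3.1 Running an SSM on the Keys

Given unit keys $k_t\in\mathbb R^r$ and a starting matrix $F_0$ with $r$ columns, define
$$
F_t=A_tF_{t-1}+B_tk_t^\top,\qquad q_t=F_t^\top C_t. \tag{5}
$$
When $F_0=0$, this is the SSM applied to the columns of $K$, and $Q=MK$.

**Lemma 3.1.** *Suppose that for every $t$,*
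$$
\beta_t\,A_tF_{t-1}k_t=(1-\beta_t)\,B_t. \tag{6}
$$
*Run (2) and (3) on the same input, from any initial states with $h_0=F_0z_0$. Then $h_t=F_tz_t$ for every $t$, and the two outputs agree.*

*Proof.* Since $k_t$ is a unit vector, (5) and (6) give
$$
\beta_tF_tk_t=\beta_tA_tF_{t-1}k_t+\beta_tB_t=B_t.
$$
Multiplying (3) by $F_t$ yields
$$
F_tz_t=(F_t-B_tk_t^\top)z_{t-1}+B_tx_t=A_tF_{t-1}z_{t-1}+B_tx_t.
$$
So $F_tz_t$ and $h_t$ obey the same recurrence from the same initial value. Finally, $q_t^\top z_t=C_t^\top F_tz_t=C_t^\top h_t$. ∎

Neither $A_t$ nor $F_t$ has to be invertible.

### 3.2 Choosing the Keys

In both constructions we set $F_0=0$.

**One Extra Feature and No Gates.** Assume only that $\operatorname{rank}A_t\le N$, and take $r=N+1$ and $\beta_t=1$. The matrix $A_tF_{t-1}$ has $N+1$ columns and rank at most $N$. Choose $k_t$ to be a unit vector in its kernel. Then (6) holds.

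The same choice removes the cross terms in $F_tF_t^\top$:
$$
F_tF_t^\top=A_tF_{t-1}F_{t-1}^\top A_t^\top+B_tB_t^\top=\sum_{s\le t}A_{t:s}B_sB_s^\top A_{t:s}^\top .
$$
Consequently,
$$
\|q_t\|^2=C_t^\top F_tF_t^\top C_t=\sum_{s\le t}M_{ts}^2=\|M_t\|^2. \tag{7}
$$

**No Extra Feature.** Let the SSM have $N$ states, and take $r=N$. The system $A_tF_{t-1}u=\alpha B_t$ has $N$ homogeneous equations in the $N+1$ unknowns $(u,\alpha)$. Scale a nonzero solution so that $\alpha\ge0$ and $\|u\|+\alpha=1$. Put $\beta_t=\|u\|$ and $k_t=u/\|u\|$, with any unit key if $u=0$.

Then $\beta_tk_t=u$ and $1-\beta_t=\alpha$, so (6) holds. From $Q=MK$ we obtain
$$
\|q_t\|=\Big\|\sum_{s\le t}M_{ts}k_s\Big\|\le\|M_t\|_1. \tag{8}
$$

### 3.3 The Complete Duality

**Theorem 3.2.** *Let $M$ be a lower triangular matrix and let $N\ge1$.*

*(a) $M$ is $N$-quasiseparable if and only if it has the form (1) with $N+1$ features and unit keys. In particular, every $N$-state SSM has this form. One can take $\|q_t\|=\|M_t\|$ for all $t$ simultaneously. This is the minimum over all DeltaNets with matrix $M$, of any size.*

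*(b) $M$ is the matrix of an $N$-state SSM if and only if it is the matrix (4) of a DeltaNet with $N$ features. One can take $\|q_t\|\le\|M_t\|_1$ for all $t$.*

*(c) Given an $N$-state SSM, both duals can be computed causally, with $O(N^3)$ operations per step and $O(N^2)$ memory. The key and step size at time $t$ depend only on $(A_s,B_s)_{s\le t}$. The query depends in addition on $C_t$.*

*Proof.* (a) If $M$ is $N$-quasiseparable, apply the first construction to the SSM from Lemma 2.2. Lemma 3.1 gives (1), equation (7) gives the norms, and Lemma 2.3 shows that they are minimal. Conversely, the transitions $I-k_tk_t^\top$ on $\mathbb R^{N+1}$ have rank $N$, so (1) is $N$-quasiseparable by Lemma 2.2.

(b) The second construction, Lemma 3.1 and (8) give one direction. Conversely, a DeltaNet with $N$ features is an $N$-state SSM.

(c) Apply the constructions directly to the given SSM. Each step forms $A_tF_{t-1}$, finds a null vector by Gaussian elimination, and evaluates (5). Only $F_t$ is kept. ∎

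**Remark 1.** Both feature counts are optimal when $T\ge2N$. Take $M_{N+i,i}=1$ for $1\le i\le N$ and all other entries zero. This matrix is $N$-semiseparable but not $(N-1)$-quasiseparable. The norm bound in (b) cannot be lowered in general either: with one feature, $|z_t|\le\max_s|x_s|$, which forces $|q_t|\ge\|M_t\|_1$.

**Remark 2.** A skip connection is free in (a), because appending $x_t$ to the state does not raise the rank of $A_t$. An SSM with several inputs per step can write them in consecutive substeps. Its dual then takes several delta steps per token, as in DeltaProduct (Siems et al. 2025).

For example, Hu et al. (2025) show that $y_t=2x_t+x_{t-1}$ has no SSD form with two features, even at $T=4$. It has the form (1) with two features at every length: alternate the keys between $e_1$ and $e_2$, and set $q_t=2k_t+k_{t-1}$ with $k_0=0$.

### 3.4 Local Forms of the Duality

In SSD the key at time $t$ is simply $B_t$, whereas ours depends on the past. Some dependence on history or position is unavoidable. Otherwise a time-invariant SSM would receive a constant key, query and step size, and (3) would produce only a single geometric impulse response.

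For stable time-invariant SSMs, position alone is enough.

**Corollary 3.3.** *Let $(A,B,C)$ be a time-invariant $N$-state SSM in which $A$ has spectral radius less than one. There are a rotation $R\in SO(N+1)$, a unit vector $k$ and a vector $q$ such that (1) holds at every length with $k_t=R^tk$ and $q_t=R^tq$.*

*Proof.* Let $G=\sum_{j\ge0}A^jBB^\top(A^\top)^j$. Put $F=[\,G^{1/2}\;\;0\,]\in\mathbb R^{N\times(N+1)}$ and $e=e_{N+1}$, so that $Fe=0$. The matrix $F'=AF+Be^\top$ satisfies
$$
F'F'^\top=AGA^\top+BB^\top=G=FF^\top.
$$
Hence $F'=FR^\top$ for an orthogonal $R$. Replacing $R^\top$ by $(I-2ee^\top)R^\top$ if necessary, we may assume $\det R=1$.

Now $F_t=F(R^\top)^t$, $k_t=R^{t-1}e$ and $\beta_t=1$ satisfy (5) and (6). Apply Lemma 3.1, with $k=R^{-1}e$ and $q=F^\top C$. ∎

In a suitable orthonormal basis, $R$ consists of planar rotations. Every stable time-invariant SSM is thus a gate-free DeltaNet with one fixed key and one fixed query under a rotary embedding (Su et al. 2021).

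For time-varying SSMs with short memory, a window is enough.

**Corollary 3.4.** *For any $N$-state SSM and any $W\ge1$, there is a sum of two gate-free DeltaNets, each with $N+1$ features, whose $(t,s)$ entry equals $M_{ts}$ whenever $t-s\le W$. Each remaining entry is $M_{ts}$ or zero. The keys and queries depend only on $t\bmod 2W$ and on the SSM's parameters at the last $2W$ steps.*

*Proof.* Cut time into blocks of length $W$ and assign them alternately to the two heads. Each head restarts the first construction from $F=0$ at the beginning of each of its blocks, and replaces $B_t$ by zero outside its blocks.

At a restart, the relation $0=Fz$ holds whatever the current state $z$ is. By Lemma 3.1, the head outputs exactly the contribution of its latest block until its next restart. The sum therefore keeps $M_{ts}$ precisely when $s$ lies in the block of $t$ or in the preceding block. ∎

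## 4 A Hardware-Efficient Algorithm for All SSMs

Dao and Gu (2024, Theorem 6.1) compute scalar-transition SSMs with $P=N$ in $O(TN^2)$ training FLOPs, mostly in matrix multiplications, and with $O(N^2)$ inference memory. Theorem 3.2 lets the chunked algorithm of Yang et al. (2024b) do the same for any converted SSM.

**Corollary 4.1.** *After the conversion of Theorem 3.2, any $N$-state SSM with head dimension $P\ge N$ can be computed in $O(TNP)$ FLOPs, dominated by matrix multiplications. Inference takes $O(NP)$ FLOPs per token and $O(NP)$ memory.*

### 4.1 Chunks

*Proof of Corollary 4.1.* For inference, run (3) on each channel. For training, split the sequence into chunks of length at most $N+1$. If a chunk $J$ has incoming state $Z\in\mathbb R^{(N+1)\times P}$, the derivation of (4) gives
$$
U=(L\circ K_JK_J^\top)^{-1}(X_J-K_JZ),\qquad Y_J=Q_JZ+(L\circ Q_JK_J^\top)U.
$$
The outgoing state is $Z+K_J^\top U$. These steps cost $O(|J|NP)$. They consist of matrix products and one triangular solve, which block recursion reduces to matrix products. ∎

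The conversion itself costs $O(TN^3)$, independently of $P$ and of the input. It pays off when the SSM is shared by many channels or reused on many inputs.

### 4.2 Precision

**Proposition 4.2.** *Take the dual from Theorem 3.2(a). Replace its keys by unit vectors with $\|\tilde k_t-k_t\|\le\delta$, and its queries by vectors with $\|\tilde q_t-q_t\|\le\delta\|q_t\|$. Then*
$$
\|\tilde M_t-M_t\|\le(3t+1)\,\delta\,\|M_t\|.
$$

*Proof.* Let $\|x\|\le1$. Both states have norm at most one by Lemma 2.3, and
$$
\tilde z_t-z_t=(I-\tilde k_t\tilde k_t^\top)(\tilde z_{t-1}-z_{t-1})+(k_tk_t^\top-\tilde k_t\tilde k_t^\top)z_{t-1}+(\tilde k_t-k_t)x_t.
$$
The last two terms have norm at most $2\delta$ and $\delta$, so $\|\tilde z_t-z_t\|\le3t\delta$. Therefore $|\tilde y_t-y_t|\le(3t+1)\delta\|q_t\|$, and (7) completes the proof. ∎

Thus $O(\log(TN/\varepsilon))$ bits per coordinate, with one scale factor per query, represent every row to relative error $\varepsilon$. No condition number of the original SSM enters this bound.

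## 5 Masked Attention Cannot Replace the Delta Rule

One might hope to obtain Theorem 3.2 from masks alone by adding heads or layers. This section shows that any fixed depth requires width polynomial in $T$.

**Definition 5.1.** A **masked stack** of depth $d$ and width $m\ge1$ sets $g^0_t=x_t$ and computes, from zero initial states,
$$
g^i_t=D^i_tg^i_{t-1}+\sum_{j<i}W^{ij}_tg^j_t\in\mathbb R^m\quad(1\le i\le d),\qquad \tilde y_t=\sum_{j=0}^d(w^j_t)^\top g^j_t,
$$
where the gates $D^i_t$ are diagonal. Its matrix is denoted $\tilde M$. It is **$\kappa$-bounded** if all gate entries lie in $[-1,1]$ and all other coefficients lie in $[-\kappa,\kappa]$.

A **causal converter** is any deterministic rule that computes the coefficients at time $t$ from $T$ and $(A_s,B_s,C_s)_{s\le t}$.

A layer may therefore contain any collection of SSD heads with $m$ features in total. Residual connections and time-varying linear maps between layers are allowed.

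**Theorem 5.2.** *Fix $d\ge1$ and $0<\varepsilon<1$. Let $\mathcal S$ be the set of length-$T$ SSMs with $d+1$ states such that $\|M_t\|_1\le1$ for all $t$ and all entries of $B_t$, $C_t$ and $A_{t:s}$ lie in $[-1,1]$. Consider causal converters from $\mathcal S$ to masked stacks of depth $d$ and width $m$.*

*(i) If always $\tilde M=M$, then $m>(T/2)^{1/d}-2$, however large the coefficients are.*

*(ii) If the stacks are $\kappa$-bounded with $\kappa\ge2$, and always $\max_t\|\tilde M_t-M_t\|_1\le1-\varepsilon$, then*
$$
m=\Omega_{d,\varepsilon}\big(T^{1/d}/\log(T\kappa)\big).
$$

*(iii) An exact converter exists with $(d+1)$-bounded stacks of width $(d+1)\lceil T^{1/d}\rceil$.*

The zero matrix has error at most one on $\mathcal S$, so (ii) applies to any constant improvement over it. By contrast, Theorem 3.2(b) converts all of $\mathcal S$ exactly and causally into one DeltaNet with $d+1$ features and weights of norm at most one.

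The hard SSMs store an input first and decide its weight afterwards. A diagonal layer can rescale or erase its coordinates, but it cannot merge them. It must therefore keep the inputs apart or pass them to another layer. Nesting this construction $d$ times uses up all the layers. Theorem 5.2 is proved in Appendices A.2–A.4.

## 6 Related Work and Discussion

### 6.1 State Space Duality

The closest results are those of Dao and Gu (2024), Hu et al. (2025) and Rochau (2026). Besides treating diagonal transitions, Hu et al. characterize the SSMs that have a single-head masked dual. Rochau identifies token-local masked linear attention with SSMs whose transitions are simultaneously diagonalizable. Gated linear attention (Yang et al. 2024a) gives a chunked algorithm for diagonal transitions. These works keep an entrywise mask and restrict the SSM. We change the attention form and cover every SSM, and Theorem 5.2 shows that a causal duality requires such a change.

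### 6.2 Structured Matrices and Linear Systems

Compact representations of rank-structured matrices are classical. They include the orthogonal realizations and fractional factorizations of Dewilde and van der Veen (1998), the Givens-weight form of Delvaux and Van Barel (2007), and the generators compared by Pernet et al. (2023). The last of these already attain the training cost in Corollary 4.1 after preprocessing.

Our $F_t$ in the gate-free construction is a square root of the reachability Gramian, so it is a relative of the classical input normal form. The step we add is a choice of coordinates in which the whole transition is determined by the write vector. The time-invariant case in Corollary 3.3 is close to the unitary rank-one perturbations of Clark (1972) and the resonator filters of Péceli (1986).

### 6.3 The Delta Rule

The update (3) goes back to Kaczmarz (1937) and Widrow and Hoff (1960). The inverse in (1) and its boundedness appear in the analysis of Kaczmarz's method (Haller and Szwarc 2005). Recursive least squares gives a known link between preconditioned linear attention and the delta rule. To our knowledge, it has not previously been shown that the plain delta rule represents every SSM.

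Theorem 3.2 implies that decay gates (Yang et al. 2025) and negative eigenvalues (Grazzi et al. 2025) add no new matrices to a DeltaNet of a given size. This is consistent with state-tracking separations such as those of Grazzi et al., which require each key to be computed from the current token. Such extensions change how easily the parameters are produced from the tokens. Our theorem does not say that a token-local projection can produce the keys.

## 7 Conclusion

Every state space model has an exact attention dual once the mask is replaced by division by the keys' own attention matrix. The dual needs at most one extra feature, is computed causally, and in gate-free form has optimal query norms. Causal conversion to masked attention of any fixed depth requires width polynomial in the sequence length.

## A Theory Details

### A.1 Quasiseparable Matrices are SSMs with Low-Rank Transitions

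*Proof of Lemma 2.2.* The block with rows $>t$ and columns $\le t$ factors through $A_{t+1}$. This proves one direction.

For the other, use state space $\mathbb R^T$. Let $B_t$ be column $t$ of $M$, and let $C_t=e_t$. Let $\Pi_t$ set the coordinates before $t$ to zero. Take $A_t$ to be the orthogonal projector onto the span of $\{\Pi_tB_s:s<t\}$, which has dimension at most $N$.

We have $A_t=A_t\Pi_t$ and $\Pi_tB_t=B_t$. Induction then gives $h_t=\sum_{s\le t}\Pi_tB_sx_s$, and so $y_t=M_tx$. ∎

### A.2 A Game for One Masked Layer

The game has $n$ rounds. In round $j$, a converter announces $b_j\in\mathbb R^m$, an adversary announces $\theta_j\in[-1,1]$, and the converter announces a diagonal matrix $E_j$. The converter is deterministic, so $b_j$ is a function of $\theta_{<j}$ and $E_j$ is a function of $\theta_{\le j}$. At the end, put $v_j=E_n\cdots E_jb_j$.

**Lemma A.1.** *If $n>m$, there are $\theta$ and $\xi\in\mathbb R^n$ with $\sum_j\xi_jv_j=0$ and $\xi^\top\theta\ne0$.*

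*Proof.* In round $j$, consider each subset $S$ of the $m$ coordinates. For $i\le j$, let $u_i$ be the restriction to $S$ of $E_{j-1}\cdots E_ib_i$. If $u_1,\dots,u_{j-1}$ are independent and $u_j=\sum_{i<j}\alpha_iu_i$, forbid the value $\theta_j=\sum_{i<j}\alpha_i\theta_i$. At most $2^m$ values are forbidden, and the adversary picks any other.

At the end, let $j$ be the first index with a relation $v_j=\sum_{i<j}\alpha_iv_i$. Let $S$ be the support of the diagonal of $E_n\cdots E_j$. The vectors $v_1,\dots,v_j$ vanish outside $S$. On $S$ they differ from the $u_1,\dots,u_j$ of round $j$ by a common invertible scaling. The value $\sum_{i<j}\alpha_i\theta_i$ was therefore forbidden, and the relation supplies $\xi$. ∎

**Lemma A.2.** *Let $0<\eta<1$, $\Lambda\ge1$ and $\delta=\eta/(2m\Lambda^2)$. Suppose that always $\|b_j\|_\infty\le\Lambda$ and $\|E_j\|\le1$, and that*
$$
\eta^2n/8>m\ln\big((n+1)(2\Lambda\delta^{-2}+1)\big). \tag{9}
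$$
*Then there are $\theta\in\{\pm1\}^n$ and $\xi\in[-1,1]^n$ with $\xi^\top\theta\ge(1-\eta)n$ and $\|\sum_j\xi_jv_j\|_1\le n/\Lambda$.*

*Proof.* We show that every bounded readout of the $v_j$ is close to one of a small family of causal predictors, and that none of these predicts random signs.

*The predictors.* For each coordinate $a$, choose a starting round $\sigma_a\in\{1,\dots,n+1\}$ and a multiple $\gamma_a$ of $\delta^2$ in $[-\Lambda,\Lambda]$. Define
$$
p_j=\sum_{a:\,\sigma_a\le j}\frac{\gamma_a\,(b_j)_a}{(E_{j-1}\cdots E_{\sigma_a})_{aa}},
$$
omitting terms with zero denominator. For each such choice, $p_j$ depends only on $\theta_{<j}$. By (9) there are fewer than $e^{\eta^2n/8}$ choices.

*Approximation.* Fix $\theta$ and $c\in[-\Lambda,\Lambda]^m$. For a coordinate $a$, write $\pi_j=(E_n\cdots E_j)_{aa}$. Let $\sigma_a$ be the first $j$ with $|\pi_j|\ge\delta$, and let $\gamma_a$ be $c_a\pi_{\sigma_a}$ rounded toward zero. If there is no such $j$, take $\sigma_a=n+1$ and $\gamma_a=0$.

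For $j<\sigma_a$, coordinate $a$ contributes at most $\Lambda^2\delta$ to $c^\top v_j$ in absolute value. For $j\ge\sigma_a$, the denominator above is $\pi_{\sigma_a}/\pi_j$, whose absolute value is at least $\delta$. Rounding therefore changes the contribution by at most $\Lambda\delta$. Summing over $a$ gives
$$
|p_j-c^\top v_j|\le\eta/2\qquad\text{for all }j.
$$

*Random signs.* Let $\bar p_j$ be $p_j$ clipped to $[-1,1]$, so that $|\theta_j-p_j|\ge1-\theta_j\bar p_j$. For uniformly random $\theta$ and a fixed predictor, the terms $\theta_j\bar p_j$ are martingale differences bounded by one. Azuma's inequality gives
$$
\Pr\Big[\sum_j\theta_j\bar p_j>\eta n/2\Big]\le e^{-\eta^2n/8}.
$$
Some $\theta$ avoids this event for every predictor. For this $\theta$,
$$
\sum_j|\theta_j-c^\top v_j|\ge(1-\eta)n\qquad\text{for all }c\in[-\Lambda,\Lambda]^m.
$$

*Minimax.* The left side is the maximum of $\sum_j\xi_j(\theta_j-c^\top v_j)$ over $\xi\in[-1,1]^n$. By the minimax theorem, a single $\xi$ satisfies
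$$
\xi^\top\theta-\Lambda\Big\|\sum_j\xi_jv_j\Big\|_1\ge(1-\eta)n.
$$
Since $\xi^\top\theta\le n$, both conclusions follow. ∎

### A.3 Lower Bounds at Every Depth

**The Hard SSMs.** Call the state coordinates $h^0,\dots,h^d$, and fix $n\ge1$. We define episodes recursively.

- A level-0 episode is one step, $h^0\leftarrow h^0+x_t$.
- A level-$i$ episode has $n$ rounds. Round $j$ is a level-$(i-1)$ episode followed by a transfer step with $B_t=0$. The transfer sets $h^i\leftarrow h^i+\theta_jh^{i-1}/n$ and $h^{i-1}\leftarrow0$.

Every transfer has its own $\theta_j\in[-1,1]$. The SSM runs one level-$d$ episode and then outputs $h^d$ in one further step with $A_t=I$ and $B_t=0$. At all other steps $C_t=0$.

The episode lengths satisfy $T_0=1$ and $T_i+1\le(n+1)(T_{i-1}+1)$. The total length is thus at most $2(n+1)^d$, and if this is at most $T$ we pad with idle steps.

Every transition sends each basis vector to a multiple of a basis vector, with factor in $[-1,1]$. The only nonzero row of $M$ has at most $n^d$ nonzero entries, each of size at most $n^{-d}$. So these SSMs lie in $\mathcal S$.

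**Proof of Theorem 5.2(i).** Take $n=m+1$ and suppose $T\ge2(m+2)^d$. We prove the following by induction on $i$.

> After any history, one can choose the transfers of a level-$i$ episode, and an input supported on that episode, so that at its end $h^i=1$ and $g^1=\dots=g^i=0$.

On any input supported on the episode, the other coordinates of $h$ are zero at its end. For $i=0$, use a unit impulse.

For $i\ge1$, apply the hypothesis to the subepisode in round $j$, fixing one valid choice for each history. Call its input $x^{(j)}$ and its last step $\tau_j$, and put $\tau_{n+1}=\tau_n+1$. Let $b_j$ be $g^i_{\tau_j}$ on input $x^{(j)}$. Let $E_j$ be the product of the gates $D^i_t$ over $\tau_j<t\le\tau_{j+1}$.

The number $\theta_j$ first appears at step $\tau_j+1$. By causality, these definitions give a converter for the game in Appendix A.2. On input $x^{(j)}$, the layers below $i$ stay zero after $\tau_j$. The episode therefore ends with $g^i=v_j$ and $h^i=\theta_j/n$.

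Choose $\theta$ and $\xi$ by Lemma A.1. On input $\sum_j\xi_jx^{(j)}$, the episode ends with $g^1=\dots=g^i=0$ and $h^i\ne0$. Rescaling the input completes the induction.

At $i=d$, the SSM outputs one at the reading step while the stack outputs zero. This contradicts exactness. ∎

**Proof of Theorem 5.2(ii).** We may assume that $T$ is large and $m\le T$. Put
$$
n=\lfloor(T/2)^{1/d}\rfloor-1,\qquad\eta=\frac{\varepsilon}{2d},\qquad\Gamma=(3T\kappa m)^{d+1},\qquad\Lambda=\frac{4\Gamma(2n\Gamma)^d}{\varepsilon}.
$$

We first bound amplification in the stack. If its state at some time and all later inputs are bounded by $\rho$ in the maximum norm, then all later states and outputs are bounded by $\Gamma\rho$. Indeed, layer $i$ is bounded by $a_i$, where $a_0=\rho$ and $a_i=\rho+T\kappa m\sum_{j<i}a_j$. Hence $\sum_{j\le i}a_j\le(3T\kappa m)^i\rho$, and the output is at most $\kappa m\sum_{j\le d}a_j$.

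Suppose that (9) holds, and put $\rho_i=(2n\Gamma)^i/\Lambda$. We repeat the induction with the following claim.

> After any history, one can choose the transfers of a level-$i$ episode, and an input with entries in $[-1,1]$ supported on that episode, so that at its end $h^i=(1-\eta)^i$ and $g^1,\dots,g^i$ are bounded by $\rho_i$.

The base case is unchanged. For $i\ge1$, define $x^{(j)}$, $b_j$ and $E_j$ as before. Since $\|b_j\|_\infty\le\Gamma\le\Lambda$, Lemma A.2 supplies $\theta$ and $\xi$. The inputs $x^{(j)}$ have disjoint supports, so $x=\sum_j\xi_jx^{(j)}$ has entries in $[-1,1]$. On this input the episode ends with
$$
h^i=(1-\eta)^{i-1}\,\xi^\top\theta/n\ge(1-\eta)^i.
$$

Split the stack's state at time $\tau_j$ on input $x^{(j)}$ into the layers below $i$ and the remaining layers. The first part contributes at most $\Gamma\rho_{i-1}$ to the final state. The second contributes $v_j$ to layer $i$ and nothing to lower layers. On input $x$, the first $i$ layers thus end bounded by
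$$
n\Gamma\rho_{i-1}+n/\Lambda\le\rho_i.
$$
Scaling $x$ down so that $h^i=(1-\eta)^i$ completes the induction.

At the reading step, the SSM outputs $(1-\eta)^d\ge1-\varepsilon/2$. The stack's output has absolute value at most $\Gamma\rho_d=\varepsilon/4$. The row error exceeds $1-\varepsilon$, a contradiction.

So (9) fails. Its logarithmic factor is $O_{d,\varepsilon}(\log(T\kappa))$, which gives the stated bound on $m$. ∎

### A.4 A Matching Upper Bound

**Proof of Theorem 5.2(iii).** We use the standard hierarchy of time blocks, as in log-linear attention (Guo et al. 2025). Let $\ell=\lceil T^{1/d}\rceil$, and give each layer $\ell$ slots of $d+1$ coordinates.

When an aligned block of length $\ell^{i-1}$ ends at time $\tau$, layer $i$ overwrites its next slot, in cyclic order, with that block's contribution to $h_\tau$. For $i=1$ this contribution is $B_\tau x_\tau$. For $i>1$ it is the sum of the slots of layer $i-1$, each multiplied by $A_{\tau:\tau'}$, where $\tau'$ is the time at which that slot was written. All gates are zero or one.

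At time $t$, partition $\{1,\dots,t\}$ greedily into aligned blocks of lengths $\ell^{d-1},\dots,\ell,1$. A block of length $\ell^{i-1}$ in this partition ends at a time $\tau>t-\ell^i$, so its slot has not been overwritten. Reading each such slot with the weights $C_t^\top A_{t:\tau}$ and summing gives $y_t$. All coefficients are causal and have absolute value at most $d+1$. ∎
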